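\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proofof}[1]{\par\smallskip\noindent\textit{Proof of #1:}}{\hfill$\blacksquare$\par\smallskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}

\title{\bf Sector-Bounded Nonlinear Consensus on Open Multi-Agent Systems:\\
A Size-Independent Bound with Optimal Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the disagreement of nonlinear consensus in open multi-agent systems without using the algebraic connectivity. The agents interact over undirected time-varying graphs through symmetric gains in $[1/K,K]$, which may depend on the states. We assume that departures are uniform, that arriving values have a common mean and variance, that the topology neither reacts to these values nor singles out newcomers, and that the size varies by a bounded factor. First, suppose that in expectation at most a fraction $\delta$ of the Laplacian eigenvalues lie below $1/(\gamma\delta)$, where $\gamma$ is the time scale on which the population is renewed. We prove that the asymptotic expected disagreement is then $O(\delta^{2K/(1+K^2)}\log^3(1/\delta))$ as $\delta\to0$, for any number of agents. Then, for replacements, we show that if the disagreement of the linear protocol vanishes on large networks, so does that of every protocol in the sector. Next, we prove that the exponent $2K/(1+K^2)$ is optimal for each $K>1$, using weighted periodic networks and gains with memory. Finally, we apply the bound to graphs sampled from arbitrary graphons, with links that persist until one of their agents leaves.
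\end{abstract}

\section{Introduction}

In an open multi-agent system, agents keep joining and leaving while the algorithm runs. Each newcomer brings a new value, so consensus is never exact, and the relevant question is how much disagreement remains in the long run. Exact answers are known for all-to-all gossip \cite{HM,MMGH}. On general graphs, the available guarantees mostly rest on a contraction rate of the closed system \cite{FF,DBFJ}, which for consensus is set by the algebraic connectivity $\lambda_2$.

Vizuete and Hendrickx \cite{VH} brought the evolution of the network into this question by sampling the topologies from a graphon. They bound the disagreement of linear consensus in terms of $\lambda_2$ when the whole graph is redrawn at each event. They leave open the cases of dependent topologies, stochastic latent variables and random event times. Moreover, a bound based on $\lambda_2$ is trivial on disconnected graphs and deteriorates with the size on lattices, although a few slow modes should have little effect on an average over many agents. For linear consensus with additive noise, it is indeed known that the whole spectrum matters \cite{XBK,BJMP}, and the covariance equations behind this fact extend to Markov switching graphs \cite{CSL}.

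For nonlinear protocols, it is not clear that a few slow modes are harmless. A coupling that conducts better in one direction rectifies fluctuations, as a diode does, and can pump the values of the newcomers into these modes. Sector conditions ensure convergence in closed networks \cite{ZB}, and graphon limits describe closed nonlinear systems with growing degrees \cite{Med,XBSJ}. To our knowledge, no earlier result controls this pumping on general open networks uniformly in their size.

In this work, we determine its worst-case exponent. We consider undirected networks with uniform departures, whose topology does not react to the values or single out newcomers, and whose size varies by a bounded factor. Call a mode slow if its relaxation time is at least a fraction $\delta$ of the renewal time of the population. If at most a fraction $\delta$ of the modes are slow, then every protocol with symmetric gains in $[1/K,K]$ has a disagreement of order at most $\delta^{q_K}$, up to logarithms, where
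$$
q_K:=\frac{2K}{1+K^2}
$$
(Theorem~\ref{thm:main}). For $K>1$, no larger exponent is valid for this class, which includes weighted time-varying graphs and gains with memory (Theorem~\ref{thm:sharp}). Under replacements, the same method shows that the linear protocol approaches consensus on large networks if and only if all these protocols do (Theorem~\ref{thm:compare}). The assumptions cover the three cases left open in \cite{VH}, and they require neither connectivity nor regularity of the graphon.

\section{Problem formulation}

\subsection{Model and descriptor}

We follow the event-based description of \cite{VH}. Events occur at times $t^1<t^2<\cdots$, and $\Delta_k:=t^{k+1}-t^k$. Each event is a departure, an arrival, or a replacement, which counts as both. The sequence of these types is fixed in advance. On $[t^k,t^{k+1})$, the agents form a set $\mathcal V_k$ with $n_m\le|\mathcal V_k|\le n$, and they interact over a possibly random graph $G_k$ with weights $a_{ij}=a_{ji}\ge0$. Its Laplacian $L$ has eigenvalues $0=\lambda_1(k)\le\lambda_2(k)\le\cdots$. An agent arriving at event $k$ is denoted by $i_k$ and its value by $\xi_k$. It may reuse the label of an agent that has left. We call \emph{network} the collection of all graphs, intervals $\Delta_k$, and identities of departing and arriving agents.

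Between events, the states satisfy
\begin{equation}\label{eq:dyn}
\dot x_i=\sum_j g_{ij}(t)\,a_{ij}\,(x_j-x_i),\qquad g_{ij}(t)=g_{ji}(t)\in[1/K,K],
\end{equation}
with $\E\norm{x(0)}^2<\infty$. The gains $g_{ij}$ are measurable, and they may depend on the states, on the history and on additional randomness. Linear consensus is the case $g\equiv1$. After rescaling the weights, \eqref{eq:dyn} includes every protocol $\dot x_i=\sum_ja_{ij}\phi_{ij}(x_j-x_i)$ with $\phi_{ij}(z)=-\phi_{ji}(-z)$ and $0<g_-\le\phi_{ij}(z)/z\le g_+$. In that case $K=\sqrt{g_+/g_-}$, and $q_K$ is the ratio between the geometric and arithmetic means of $g_-$ and $g_+$.

\begin{assumption}\label{ass}
There are $\gamma,\sigma>0$ such that the following hold.
\begin{itemize}
\item[(A1)] The $\Delta_k$ are independent of each other and of the graphs and identities, and $\Pr[\Delta_k\ge\gamma/n]\ge1/3$.
\item[(A2)] An agent departing at event $k$ is uniform in $\mathcal V_{k-1}$, given the past $\mathcal P_k$. This past consists of everything that precedes event $k$, including states and gains.
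\item[(A3)] An agent arriving at event $k$ is uniform in $\mathcal V_k$, given the future $\mathcal F_k$ of the network. This future consists of $G_k$, the intervals, and the graphs and identities of all later events.
\item[(A4)] Given $\mathcal P_k$ and the whole network, $\xi_k$ has mean zero and variance $\sigma^2$.
\end{itemize}
\end{assumption}

Condition (A1) allows the intervals $\gamma/|\mathcal V_k|$ of \cite{VH}, as well as exponential intervals with mean $\gamma/n$. Conditions (A2) and (A4) prevent the gains from anticipating departures and values, and the topology from selecting values. Condition (A3) is the time reversal of (A2): the later evolution of the network does not reveal which agent has just arrived.

Let $x^k$ be the state just before event $k$. Our descriptor is the disagreement $V(x)=\frac1{|\mathcal V|}\sum_{i\in\mathcal V}(x_i-\bar x)^2$, where $\bar x$ is the average of $x$. We set
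$$
V_\infty:=\limsup_{k\to\infty}\E V(x^k),\qquad Q_\infty:=\limsup_{k\to\infty}\frac1n\E\norm{x^k}^2,
$$
so that $V_\infty\le(n/n_m)Q_\infty$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K$ and on an upper bound for $n/n_m$.

\emph{Step} $k$ consists of event $k$ and the flow that follows it. Once the gains are regarded as given functions of time, the state is linear in the initial condition and in the arriving values. A solution is \emph{actual} if it uses these gains and \emph{nominal} if it uses $g\equiv1$. It is \emph{free} if all newcomers receive the value zero. The transition matrices of free actual and free nominal solutions are denoted by $\Phi$ and $\Psi$. They are nonnegative, with row and column sums at most one, so they are contractions. For a link $e=\{i,j\}$ with a fixed orientation, we write $\nabla_ez=z_j-z_i$.

\begin{proposition}\label{prop:basic}
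Consider consecutive steps with transition matrices $\Phi$ and $\Psi$. For a vector $v$, let $D=\norm v^2-\norm{\Phi v}^2$. Then
\begin{equation}\label{eq:diss}
\norm{\Phi v-\Psi v}^2\le KD,\qquad \norm v^2-\norm{\Psi v}^2\le4KD.
\end{equation}
Under Assumption~\ref{ass}, if the steps contain $d$ departures and $v$ is determined by the past of the first one, then
\begin{equation}\label{eq:kill}
\E\norm{\Phi v}^2\le e^{-d/n}\,\E\norm v^2 .
\end{equation}
Moreover, $Q_\infty\le C\sigma^2$.
\end{proposition}

\begin{proof}
Let $z$ and $\bar z$ be the free actual and nominal solutions starting from $v$, and let $y=z-\bar z$. Writing $\sum_{\rm dep}$ for a sum over departing agents at their departure times, we have
$$
D=2\int\sum_eg_ea_e(\nabla_ez)^2dt+\sum_{\rm dep}z_i^2 .
$$
Since $(g_e-1)^2\le Kg_e$, between events
$$
\frac{d}{dt}\norm y^2=-2y^TLy-2\sum_ea_e(g_e-1)\nabla_ey\nabla_ez\le-y^TLy+K\sum_eg_ea_e(\nabla_ez)^2 .
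$$
Hence $\norm{\Phi v-\Psi v}^2+\int y^TLy\,dt+\sum_{\rm dep}y_i^2\le KD/2$. Substituting $\bar z=z-y$ in $\norm v^2-\norm{\Psi v}^2=2\int\bar z^TL\bar z\,dt+\sum_{\rm dep}\bar z_i^2$ bounds this quantity by $2KD+2KD$, which proves \eqref{eq:diss}.

By (A2), a departure multiplies the expected squared norm by at most $1-1/n$, which gives \eqref{eq:kill}. An arrival adds $\sigma^2$ to $\E\norm x^2$, and any $r$ consecutive events contain at least $(r-n)/2$ departures. Thus $nQ_\infty\le\sigma^2\sum_{r\ge0}e^{-(r-n)/(2n)}\le Cn\sigma^2$.
\end{proof}

\subsection{Sampling from graphons}

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$ \cite{Lov}, and its degree function is $d(y)=\int_0^1W(y,y')dy'$. We allow $W$ to depend on $n$, so the sampled graphs can be sparse.

\begin{definition}[Persistent sampling]\label{def:sampling}
Each agent $i$ has a latent variable $y_i\in[0,1]$. When two agents are first present together, they are linked with weight one with probability $W(y_i,y_j)$, independently of the other pairs. The link lasts until one of them leaves. Departing agents are chosen uniformly and independently. The latent variables are either
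\begin{itemize}
\item \emph{stochastic}: independent and uniform in $[0,1]$; or
\item \emph{deterministic}: all events are replacements, $y_i=i/n$, and a newcomer takes the label of the agent it replaces.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:A3}
Suppose that (A1) holds. Then (A3) holds for persistent sampling. It also holds for replacements at independent uniform positions on any sequence of graphs independent of these positions.
\end{proposition}

\begin{proof}
With stochastic latent variables, label the agents by these variables. Removing a uniform agent from a sampled graph leaves a sampled graph, and so does adding a newcomer. By exchangeability, $i_k$ is then uniform given $G_k$. With deterministic latent variables, $G_k$ has the same product law for every value of $i_k$, so $i_k$ is again uniform given $G_k$. In both cases, the later evolution is a function of $G_k$ and of fresh randomness. The last statement is immediate.
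\end{proof}

The last case includes fixed graphs and the replacement model of \cite{VH}.

\section{Replacements, arrivals and departures}

\subsection{Disagreement and the fraction of slow modes}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\delta>0$ satisfy
\begin{equation}\label{eq:spectral}
\E\,\#\Big\{l:\lambda_l(k)\le\frac1{\gamma\delta}\Big\}\le\delta n\qquad\text{for all }k .
\end{equation}
Then the dynamics \eqref{eq:dyn} satisfy
\begin{equation}\label{eq:main}
V_\infty\le\frac n{n_m}Q_\infty\le C\sigma^2\,\delta^{q_K}\log^3(2+1/\delta).
\end{equation}
\end{theorem}

We will deduce the theorem from a statement that involves only the nominal transition matrices.

\begin{proposition}\label{prop:block}
Let Assumption~\ref{ass} hold, let $m\ge1$ be an integer and let $\eta=m/n$. Suppose that, from some event $k_0$ on, the nominal transition matrix $\Psi$ of any $m$ consecutive steps satisfies
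\begin{equation}\label{eq:logdet}
\E\log\det(I+\Psi\Psi^T/\eta)\le m .
\end{equation}
Then $Q_\infty\le C\sigma^2\eta^{q_K}\log^2(2+1/\eta)$.
\end{proposition}

The proof follows the values brought by $m$ consecutive events. It shows that they lose almost all their energy, and that the gains cannot align what is left with the older part of the state. Two lemmas are needed. The first is a graph version of a functional used for reaction--diffusion systems with unequal diffusion rates \cite{MT,LCQ}.

\begin{lemma}\label{lem:weight}
Let $0<q<q_K$. Between two events, let $y$ be an actual solution and $H$ a positive nominal solution. With $H_e=\max(H_i,H_j)$ for $e=\{i,j\}$,
$$
\frac d{dt}\sum_iy_i^2H_i^{-q}\le-\frac{q_K-q}2\sum_ea_e(\nabla_ey)^2H_e^{-q}.
$$
\end{lemma}

\begin{proof}
Consider a link $\{1,2\}$ with gain $g$ and $H_1/H_2=e^{2\theta}$, where $\theta\ge0$. Let $f_i=y_iH_i^{-q/2}$. The link contributes $-a_{12}\Theta$ to the derivative, where
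$$
\Theta=\alpha_1f_1^2+\alpha_2f_2^2-4g\cosh(q\theta)f_1f_2,\qquad
\alpha_1=2g-q(1-e^{-2\theta}),\qquad\alpha_2=2g+q(e^{2\theta}-1).
$$
We must show that $\Theta\ge\frac{q_K-q}2(f_1-e^{-q\theta}f_2)^2$. This is clear for $\theta=0$, so let $\theta>0$. We have $\sinh(q\theta)\le q\sinh\theta$ and $2g\ge q_K(1+g^2)$. The determinant of the quadratic form $\Theta$ therefore satisfies
$$
\det\Theta=4(2gq-q^2)\sinh^2\theta-4g^2\sinh^2(q\theta)\ge4q\big(2g-q(1+g^2)\big)\sinh^2\theta\ge4q(q_K-q)\sinh^2\theta .
$$
Since $\alpha_2>0$, the form is positive definite. The Cauchy--Schwarz inequality gives $(f_1-e^{-q\theta}f_2)^2\le\Theta\,\alpha_3/\det\Theta$, where
$$
\alpha_3=\alpha_2+\alpha_1e^{-2q\theta}-4g\cosh(q\theta)e^{-q\theta}=q(1-e^{-2\theta})(e^{2\theta}-e^{-2q\theta})\le8q\sinh^2\theta .
$$
The last two displays give the claim.
\end{proof}

For the second lemma, consider consecutive blocks $0,1,2,\dots$ of $m$ steps, with transition matrices $\Phi_j$ and $\Psi_j$. Let $Y$ be the actual solution that starts from zero, receives the values $\xi_k$ during block $0$, and is free afterwards. Let $\bar Y$ be its nominal counterpart. Their values at the start of block $j$ are $Y_j$ and $\bar Y_j$. The weights in the proof are chosen by a barrier argument, in the spirit of spectral sparsification \cite{BSS} and online row sampling \cite{CMP}, which we run backward in time.

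\begin{lemma}\label{lem:cohort}
Let Assumption~\ref{ass} hold, let every block satisfy \eqref{eq:logdet}, and let $0<q<q_K$ and $j\ge1$. Then $\E\norm{\bar Y_{j+1}}^2\le C\sigma^2m\eta$. Moreover, there is a random variable $R_j$ with $\E R_j^2\le C\sigma^2m\eta^q/(q_K-q)$ such that, simultaneously for all vectors $f$,
\begin{equation}\label{eq:key}
|\ip{\Psi_j(Y_j-\bar Y_j)}f|\le R_j\Big(\norm f^2-\norm{\Psi_0^T\cdots\Psi_j^Tf}^2+\eta\norm f^2\Big)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Number the events of block $0$ from $1$ to $m$. Sums involving $i_k$, $\xi_k$ or $w_k$ run over the arrivals among them. We have $\bar Y_{j+1}=\sum_k\xi_k\Psi_jT_ke_{i_k}$, where $T_k$ is a contraction and $\Psi_jT_k$ is $\mathcal F_k$-measurable. By (A3) and (A4), $\E\norm{\bar Y_{j+1}}^2\le\sigma^2(m/n_m)\E\tr\Psi_j\Psi_j^T$. If $\eta\le1/2$, this expected trace is at most $m$ by \eqref{eq:logdet}, since $s\le\log(1+2s)$ on $[0,1]$. Otherwise it is at most $n\le2m$. This proves the first claim.

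\emph{Duality.} Let $t^*$ be the start of block $j$. Let $u(t)$ be the image of $f$ under the transpose of the nominal transition matrix from time $t$ to the end of block $j$. Between events $\dot u=Lu$, and $\norm u$ does not decrease at events. The quantities $\ip Yu$ and $\ip{\bar Y}u$ have the same jumps, and the second is constant between events. Hence
\begin{equation}\label{eq:duality}
\ip{\Psi_j(Y_j-\bar Y_j)}f=-\int_{t^1}^{t^*}\sum_ea_e(g_e-1)\nabla_eY\,\nabla_eu\,dt .
\end{equation}
For $i\in\mathcal V_k$, let $h^{k,i}$ be the free nominal solution that equals $e_i$ just after event $k$, extended by zero to earlier times. Define positive semidefinite matrices $B_k$ and $\Gamma_{k,i}$ by
$$
f^TB_kf=2\int_{t^k}^{t^*}u^TLu\,dt,\qquad
f^T\Gamma_{k,i}f=\int_{t^k}^{t^*}\sum_{e=\{p,p'\}}a_e\big(h^{k,i}_p+h^{k,i}_{p'}\big)(\nabla_eu)^2dt .
$$
They are $\mathcal F_k$-measurable. Since $\sum_ih^{k,i}_p\le1$ and $\frac d{dt}\norm u^2=2u^TLu$,
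\begin{equation}\label{eq:B}
\sum_i\Gamma_{k,i}\preceq B_k\preceq B_1\preceq\Psi_j\Psi_j^T,\qquad f^TB_1f\le\norm f^2-\norm{\Psi_0^T\cdots\Psi_j^Tf}^2 .
\end{equation}

\emph{Choice of the weights.} Set $X_{m+1}=\eta I$, and define for $k=m,\dots,1$
$$
\tilde X_k=X_{k+1}+\frac{B_k}m,\qquad\frac1{w_k}=\eta+2\tr(\tilde X_k^{-1}\Gamma_{k,i_k}),\qquad X_k=\tilde X_k-w_k\Gamma_{k,i_k},
$$
with $X_k=\tilde X_k$ if there is no arrival at event $k$. The matrix $w_k\tilde X_k^{-1/2}\Gamma_{k,i_k}\tilde X_k^{-1/2}$ has trace at most $1/2$. By induction, $X_k\succ0$ and $\det X_k\ge\frac12\det\tilde X_k$. From $X_1\succ0$ we get
\begin{equation}\label{eq:carleson}
\sum_kw_k\Gamma_{k,i_k}\preceq\eta I+B_1 .
\end{equation}
By concavity, $\log\det\tilde X_k-\log\det X_{k+1}\ge\tr(\tilde X_k^{-1}B_k)/m$. Summing over $k$ and using $X_1\preceq\eta I+\Psi_j\Psi_j^T$ gives
$$
\frac1m\sum_{k=1}^m\tr(\tilde X_k^{-1}B_k)\le m\log2+\log\det(I+\Psi_j\Psi_j^T/\eta).
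$$
The matrix $\tilde X_k$ is $\mathcal F_k$-measurable. Thus (A3), \eqref{eq:B} and \eqref{eq:logdet} yield
$$
\E\sum_k\frac1{w_k}\le m\eta+\frac2{n_m}\,\E\sum_{k=1}^m\tr(\tilde X_k^{-1}B_k)\le m\eta+\frac{4m^2}{n_m}\le Cm\eta .
$$
The weights depend only on the network. By (A4) and H\"older's inequality,
\begin{equation}\label{eq:cost}
\E\sum_k\xi_k^2w_k^{-q}\le C\sigma^2m\eta^q .
\end{equation}

\emph{Conclusion.} Let $H=\mathbf 1+\sum_kw_kh^{k,i_k}$, which is a nominal solution between events. The sum $\sum_iY_i^2H_i^{-q}$ starts from zero. It increases by at most $\xi_k^2w_k^{-q}$ at an arrival of block $0$, and it does not increase at other events. Lemma~\ref{lem:weight} gives
$$
\int_{t^1}^{t^*}\sum_ea_e(\nabla_eY)^2H_e^{-q}dt\le\frac2{q_K-q}\sum_k\xi_k^2w_k^{-q}.
$$
On the other hand, $H_e^q\le H_e$ and \eqref{eq:carleson} give
$$
\int_{t^1}^{t^*}\sum_ea_e(\nabla_eu)^2H_e^q\,dt\le\frac12f^TB_1f+\sum_kw_kf^T\Gamma_{k,i_k}f\le2\big(f^TB_1f+\eta\norm f^2\big).
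$$
Apply the Cauchy--Schwarz inequality to \eqref{eq:duality}, with $|g_e-1|\le K$. By \eqref{eq:B}, we obtain \eqref{eq:key} with $R_j^2=4K^2(q_K-q)^{-1}\sum_k\xi_k^2w_k^{-q}$, whose expectation is bounded by \eqref{eq:cost}.
\end{proof}

\begin{proofof}{Proposition~\ref{prop:block}}
Since $Q_\infty\le C\sigma^2$, we may assume that $\eta$ is smaller than any given constant depending on $K$. Set
$$
q=q_K-\frac1{\log(1/\eta)},\qquad J=\lceil4K\log(1/\eta)\rceil+1,\qquad\mathcal E=\sigma^2m\,\eta^{q_K}\log(1/\eta).
$$
For small $\eta$, we have $q>0$, $J+1\ge8$ and $P:=(J+1)m\le n$. Both expectations in Lemma~\ref{lem:cohort} are at most $C\mathcal E$.

\emph{The new values lose their energy.} Taking the supremum over unit vectors in \eqref{eq:key} gives $\norm{\Psi_jY_j}\le\norm{\bar Y_{j+1}}+2R_j$. Hence $\E\norm{\Psi_jY_j}^2\le C\mathcal E$. By \eqref{eq:diss},
$$
\norm{Y_{j+1}}^2\le\Big(1-\frac1{4K}\Big)\norm{Y_j}^2+\frac1{4K}\norm{\Psi_jY_j}^2\qquad(j\ge1).
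$$
Since $\E\norm{Y_1}^2\le\sigma^2m$, the choice of $J$ gives
\begin{equation}\label{eq:Ysmall}
\E\norm{Y_{J+1}}^2\le\E\norm{Y_J}^2\le C\mathcal E .
\end{equation}

\emph{They are almost uncorrelated with the older values.} Let $\Phi$ and $\Psi$ be the transition matrices of the window formed by blocks $0,\dots,J$. Let $v$ be determined by the past of this window, and put $D=\norm v^2-\norm{\Phi v}^2$ and $f=\Psi v$. With $A=\Psi^T\Psi\preceq I$, \eqref{eq:diss} gives
\begin{equation}\label{eq:fD}
\norm f^2-\norm{\Psi^Tf}^2=v^T(A-A^2)v\le v^T(I-A)v\le4KD .
\end{equation}
We decompose
$$
\ip{Y_{J+1}}{\Phi v}=\ip{Y_{J+1}}{\Phi v-f}+\ip{(\Phi_J-\Psi_J)Y_J}f+\ip{\Psi_J(Y_J-\bar Y_J)}f+\ip{\bar Y_{J+1}}f .
$$
The first term is at most $\norm{Y_{J+1}}\sqrt{KD}$ by \eqref{eq:diss}. The second equals the right-hand side of \eqref{eq:duality}, with the integral taken over block $J$. By the Cauchy--Schwarz inequality and \eqref{eq:fD}, it is at most
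$$
\sqrt K\,\norm{Y_J}\big(\norm f^2-\norm{\Psi_J^Tf}^2\big)^{1/2}\le2K\norm{Y_J}\sqrt D .
$$
The third is at most $R_J(4KD+\eta\norm v^2)^{1/2}$ by \eqref{eq:key} and \eqref{eq:fD}. The fourth has mean zero by (A4). Using \eqref{eq:Ysmall} and Young's inequality, we obtain
\begin{equation}\label{eq:rec}
\E\norm{\Phi v+Y_{J+1}}^2\le\E\norm v^2-\frac12\E D+\frac\eta2\E\norm v^2+C\mathcal E\le\Big(1-\frac d{4n}+\frac P{16n}\Big)\E\norm v^2+C\mathcal E .
\end{equation}
Here $d\le n$ is the number of departures in the window. We used $\E D\ge\frac d{2n}\E\norm v^2$, which follows from \eqref{eq:kill}, and $\eta\le P/(8n)$.

\emph{Summation.} Divide the steps from $k_0$ on into blocks, and sort the arrivals into $J+1$ classes according to their block index modulo $J+1$. The state is the sum of the free evolution of $x^{k_0}$ and of $J+1$ actual solutions, each of which receives the values of one class. The free part tends to zero in mean square by \eqref{eq:kill}.

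Each of the other parts obeys \eqref{eq:rec} on successive windows. Any $r$ successive windows contain at least $(rP-n)/2$ departures, so the product of their factors in \eqref{eq:rec} is at most $e^{1/8}e^{-rP/(16n)}$. The expected squared norm of each part is therefore at most $C\mathcal En/P$ at the ends of its windows. Inside a window it is larger by at most $\sigma^2m$. Hence
$$
nQ_\infty\le(J+1)^2\big(C\mathcal En/P+\sigma^2m\big)\le Cn\sigma^2\eta^{q_K}\log^2(1/\eta).
$$
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:main}}
By Proposition~\ref{prop:basic}, we may assume $\delta\le1/2$. Since zero is an eigenvalue, \eqref{eq:spectral} implies $n\delta\ge1$. Let $m=\lceil8n\delta\log(1/\delta)\rceil$, so that $\delta\le\eta\le10\,\delta\log(1/\delta)$. It suffices to check \eqref{eq:logdet}.

Consider a block of $m$ steps, and pad all matrices with zeros to size $n$. The singular values of step $k$ are at most $e^{-\Delta_k\lambda_l(k)}$, where $\lambda_l(k)=\infty$ for $l>|\mathcal V_k|$. We use the inequality of Horn and Weyl \cite[Sec.~3.3]{HJ}: if $\varphi$ is increasing and $t\mapsto\varphi(e^t)$ is convex, then the decreasingly ordered singular values satisfy $\sum_l\varphi(s_l(\prod_kA_k))\le\sum_l\varphi(\prod_ks_l(A_k))$. It gives
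$$
\log\det(I+\Psi\Psi^T/\eta)\le\sum_{l=1}^n\log\Big(1+\delta^{-1}\prod_ke^{-2\Delta_k\lambda_l(k)}\Big).
$$
Let $\theta_l$ be the fraction of the steps for which $\lambda_l(k)\le1/(\gamma\delta)$. For any other step, (A1) shows that the expectation of $e^{-2\Delta_k\lambda_l(k)}$ given the graphs is at most $1-\frac13(1-e^{-2/(n\delta)})\le e^{-1/(4n\delta)}$. By Jensen's inequality, the conditional expectation of the $l$-th term is at most
$$
\log(1+\delta^{1-2\theta_l})\le\delta+\theta_l\log(1+1/\delta),
$$
where we used convexity in $\theta_l$. By \eqref{eq:spectral}, $\sum_l\E\theta_l\le\delta n$. The expectation in \eqref{eq:logdet} is thus at most $n\delta(1+\log(1+1/\delta))\le m$.
\end{proofof}

When $K=1$, the bound \eqref{eq:main} is linear in $\delta$ up to logarithms. When $K$ is close to one, $1-q_K=(K-1)^2/(1+K^2)$ is of second order in the width of the sector. When $K\to\infty$, the exponent behaves as $2/K$. Since \eqref{eq:main} bounds $Q_\infty$, the agents are also close to the mean of the arriving values, even if they belong to different components.

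The estimates above, including the decay of the initial condition, are uniform in the sequence of event types. A random sequence, such as the birth--death process of \cite{VH}, is therefore covered whenever the hypotheses hold conditionally on it.

\subsection{Comparison with the linear protocol}

Condition \eqref{eq:spectral} concerns each graph separately, whereas a network can also mix through a succession of poorly connected graphs. Proposition~\ref{prop:block} handles this situation too.

\begin{theorem}\label{thm:compare}
Let Assumption~\ref{ass} hold in a system of $n$ agents under replacements. Let $V_\infty^{\rm lin}$ be the value of $V_\infty$ for $g\equiv1$ on the same network, and let $\nu=V_\infty^{\rm lin}/\sigma^2+1/n$. Then the dynamics \eqref{eq:dyn} satisfy
$$
V_\infty\le C\sigma^2\nu^{q_K/3}\log^2(2+1/\nu).
$$
\end{theorem}

\begin{proof}
Consider the linear protocol. Given the network, the part of the state due to arrivals has covariance at most $\sigma^2I$, by induction over the steps. Hence $\limsup\E\bar x^2\le\sigma^2/n$, and $\E\norm{x^k}^2\le2\nu n\sigma^2$ for all large $k$.

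Take a late block of $m$ steps, and let $T_k$ be the nominal transition matrix from just after event $k$ to the end of the block. By (A3) and (A4),
$$
2\nu n\ge\sum_k\E\norm{T_ke_{i_k}}^2=\frac1n\sum_k\E\tr T_kT_k^T\ge\eta\,\E\tr\Psi\Psi^T .
$$
The expectation in \eqref{eq:logdet} is therefore at most $\E\tr\Psi\Psi^T/\eta\le2\nu n/\eta^2$. This is at most $m$ for $m=\lceil n(2\nu)^{1/3}\rceil$, and Proposition~\ref{prop:block} applies.
\end{proof}

Thus, for fixed $K$ and along any sequence of such networks with $n\to\infty$, the linear disagreement tends to zero if and only if the disagreement tends to zero uniformly over all admissible gains.

\section{Optimality of the exponent}

\begin{theorem}\label{thm:sharp}
Let $K>1$ and $q'>q_K$. There are a constant $c=c(K,q')>0$ and a sequence of systems \eqref{eq:dyn} under replacements, satisfying Assumption~\ref{ass} and \eqref{eq:spectral} with $\delta\to0$, such that $V_\infty\ge c\,\sigma^2\delta^{q'}$. Their graphs are weighted and periodic in time, and their gains depend on the positions and values of recent arrivals.
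\end{theorem}

The construction uses the fact, observed in \cite{Lyo}, that bounded changes of the weights can steer a random walk over long distances. Here a single graph must allow steering from many inputs to a common output, because the topology does not know where the next agent will arrive.

\begin{lemma}\label{lem:gadget}
Let $K>1$ and $q'>q_K$. There are a finite weighted graph $Z$, disjoint nonempty sets of agents $A_1,\dots,A_N,B$, an integer $\beta\in[2,N/2]$ and a number $F>0$ such that
$$
|A_1|=\cdots=|A_N|,\qquad|B|\le\beta|A_1|,\qquad F^2/\beta\ge N^{-q'},
$$
with the following property. For each $i$, there are constant gains in $[1/K,K]$ under which a unit value at any agent of $A_i$ produces a total value of at least $F$ on $B$ after one unit of time.
\end{lemma}

\begin{proof}
Write $q=q_K$ and $M=(K^2-1)/(K^2+1)$, so that $q^2+M^2=1$. Take small rational numbers $\epsilon>0$ and $\epsilon'=M\epsilon+O(\epsilon^2)$, and then a large $T$.

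Let $X$ be a walk on the integers of $[-T^{2/3}-2,\,4\epsilon T+T^{2/3}+2]$, with steps $\pm1$ of probabilities $(1\pm\epsilon)/2$. Let $\omega$ be a walk on the integers of $[-T^{2/3}-2,\,4\epsilon MT+T^{2/3}+2]$, with steps $\pm1$ of probabilities $(1\mp\epsilon')/2$. Each walk stays in place instead of leaving its interval. Their reversible laws are
$$
\pi(X)\propto\Big(\frac{1+\epsilon}{1-\epsilon}\Big)^X,\qquad\pi'(\omega)\propto\Big(\frac{1-\epsilon'}{1+\epsilon'}\Big)^\omega .
$$
Let $N=\lfloor1/\pi(0)\rfloor$. Consider the chain on the states $z=(X_1,\dots,X_N,\omega)$ in which, at rate $4$, all coordinates make independent steps simultaneously. It is reversible for the rational law $\mu=\pi^{\otimes N}\otimes\pi'$.

Replace each state $z$ by a number $n_z$ of agents proportional to $\mu(z)$. For $z\ne z'$, link an agent of $z$ and an agent of $z'$ with weight $T\,{\rm rate}(z,z')/n_{z'}$. These weights are symmetric by reversibility, and they define $Z$. One unit of time of the consensus flow moves mass as the chain does in time $T$. Set
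$$
A_i=\{\omega=0,\ X_i=0,\ X_j\ne0\text{ for }j\ne i\},\qquad B=\{\omega\ge4\epsilon MT-T^{2/3}\},
$$
and $\beta=\lceil|B|/|A_1|\rceil$. Below, $\simeq$ denotes equality up to $O(\epsilon^3)T+o(T)$. Since $(1-\pi(0))^{N-1}\in[1/e,1]$,
\begin{equation}\label{eq:Nbeta}
\log N\simeq8\epsilon^2T,\qquad\log\beta\simeq8(1-M^2)\epsilon^2T=8q^2\epsilon^2T .
\end{equation}

For input $i$, give the gain $K^{ss'}$ to each link along which $(X_i,\omega)$ changes by $(s,s')$. These gains are symmetric. Away from the endpoints, the pair $(X_i,\omega)$ then jumps by $(s,s')\in\{\pm1\}^2$ at rate
$$
r=K^{ss'}(1+\epsilon s)(1-\epsilon's'),
$$
whatever the other coordinates. We compare these rates with $\tilde r=K^{ss'}(1+q\epsilon s)$, whose mean velocity is $4\epsilon(1,M)$. Under $\tilde r$, with probability tending to one, the four jump counts stay within $T^{2/3}/4$ of their means on $[0,T]$. On this event, a pair started at $(0,0)$ avoids the endpoints and ends in $B$. On the same event, the likelihood ratio of $r$ with respect to $\tilde r$ is $\exp(-\mathcal IT+O(T^{2/3}))$, where
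$$
\mathcal I=\sum_{s,s'}\Big(\tilde r\log\frac{\tilde r}r-\tilde r+r\Big)=\frac{\epsilon^2}2\sum_{s,s'}K^{ss'}\big((1-q)s-Ms'\big)^2+O(\epsilon^3).
$$
Using $K+1/K=2/q$ and $K-1/K=2M/q$, we find
$$
\mathcal I=\frac{2\epsilon^2}q\big((1-q)^2+M^2-2M^2(1-q)\big)+O(\epsilon^3)=4q(1-q)\epsilon^2+O(\epsilon^3).
$$
We can thus take $\log F\simeq-4q(1-q)\epsilon^2T$. By \eqref{eq:Nbeta}, $\log(F^2/\beta)\simeq-8q\epsilon^2T\simeq-q\log N$. Since $0<q<1$, all the claims hold for small $\epsilon$ and large $T$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm:sharp}}
Fix the graph $Z$ of Lemma~\ref{lem:gadget}. In this proof, constants may depend on $K$ and $Z$, but not on an integer $p$ that tends to infinity.

\emph{The network.} A module of level $l\in\{1,\dots,p\}$ consists of $\beta^{l-1}$ disjoint copies of $Z$. Its $i$-th input is the union of the copies of $A_i$, and its output is the union of the copies of $B$. Arrange $N^{p-l}$ modules of each level $l$ in a complete $N$-ary tree. Identify the output of the $i$-th child of each module with a subset of the $i$-th input of that module. The result is a \emph{community} of $S$ agents, with $N^p\le S\le CN^p$. At least $N^p$ of them belong to inputs of level $1$. The output $O$ of the root has at most $C\beta^p$ agents.

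Place $\ell=4\lceil\beta^{p/2}\rceil$ communities on a ring, so that $n=\ell S$. Replacements occur at independent uniform positions, with independent equiprobable values $\pm\sigma$. We take $\Delta_k=1$, $\gamma=n$ and $x(0)=0$. A period consists of $\ell+p+2\le2\ell$ steps:
\begin{itemize}
\item $\ell$ waiting steps;
\item $p$ routing steps, the $l$-th of which has the links of the modules of level $l$;
\item a bridge step, in which each agent of $O$ is linked to its copies in the two neighboring communities, with a small constant weight $b$;
\item a mixing step, in which each community is a complete graph with a large weight.
\end{itemize}
In addition, at every step, each community carries a background complete graph whose nonzero Laplacian eigenvalues equal $1/\ell$. In the bridge step, it is replaced by two such graphs, one on $O$ and one on its complement. At most $2\ell$ eigenvalues are then smaller than $1/\ell$, so \eqref{eq:spectral} holds with $\delta=2/S$.

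\emph{The gains.} Let $u_j=\cos(2\pi j/\ell)$, and let $U$ be the vector equal to $u_j$ on community $j$. In each period, the first newcomer of community $j$ during the waiting steps is \emph{selected} if it belongs to an input of level $1$. Let $\zeta_j$ be its value. If no agent is selected, let $\zeta_j=\pm\sigma$ be an independent fair draw. The modules on the path from a selected agent to the root use the gains of Lemma~\ref{lem:gadget} for the inputs on that path. The bridge between $j$ and $j+1$ has gain $g_j=K$ if $\zeta_j(u_{j+1}-u_j)>0$, and $g_j=1/K$ otherwise. All other gains are one. When two links overlap, the resulting gain is their weighted average, which lies in $[1/K,K]$. The gains are causal, so Assumption~\ref{ass} holds.

Over one period, $x\mapsto\Phi x+w$, where the pairs $(\Phi,w)$ are i.i.d. The position of the last replacement is independent of the other factors of $\Phi$, so $\norm{\E\Phi}\le1-1/n$. The mean state at the ends of the periods therefore converges to $x^*=(I-\E\Phi)^{-1}\E w$. This vector has a limit as the mixing weight tends to infinity. It suffices to estimate $x^*$ in this limit, where the mixing step averages each community exactly.

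\emph{The input.} Only selected agents contribute to $\E w$, because the other values are centered and independent of the gains. Let $\rho_j$ be the fraction of the value selected in community $j$ that lies in $O$ when the bridge flow starts, with $\rho_j=0$ if there is none. It depends only on the positions of the replacements. Selection has probability at least $c$. Each later replacement multiplies the expected response by $1-1/n$. The background graph commutes with the other links of a community, so it reduces the entries of a flow matrix by a factor of at most $e^{1/\ell}$ per step. Lemma~\ref{lem:gadget} thus gives $\E\rho_j\ge cF^p$, and this expectation is the same for all $j$.

During the bridge step, the totals on the sets $O$ follow a consensus flow on the ring with weights $bg_j$. Since $|u_{j+1}-u_j|\le2\pi/\ell$, this flow changes the contribution to $\ip Ux$ of a unit mass in the output of community $j$ by
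$$
bg_j(u_{j+1}-u_j)+bg_{j-1}(u_{j-1}-u_j)+O(b^2K^2/\ell).
$$
We have $\E[\zeta_jg_{j-1}]=0$ and $\E[\zeta_jg_j](u_{j+1}-u_j)=\frac\sigma2(K-1/K)|u_{j+1}-u_j|$. Also $\sum_j|u_{j+1}-u_j|=4$. For a sufficiently small constant $b$, it follows that
\begin{equation}\label{eq:input}
\E\ip Uw\ge c\,\sigma F^p .
\end{equation}

\emph{The decay.} The $g_j$ are i.i.d. and independent of the positions, so the law of $\Phi$ is invariant under rotations and reflections of the ring. On the vectors that are constant on communities, $\E\Phi$ is therefore symmetric and circulant. Hence $U$ is an eigenvector, with eigenvalue $1-\lambda$ for some $\lambda>0$, and $\ip U{x^*}=\E\ip Uw/\lambda$.

To bound $\lambda$, we use a form of the noncommutative union bound \cite{Gao}. If $\Phi=T_r\cdots T_1$ with symmetric matrices $0\preceq T_i\preceq I$, then
\begin{equation}\label{eq:union}
\ip U{(I-\Phi)U}\le2\sum_i\ip U{(I-T_i)U}.
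\end{equation}
Indeed, with $v_i=T_{i-1}\cdots T_1U$, the left-hand side equals $\sum_i\ip U{(I-T_i)v_i}$. Moreover,
$$
\sum_i\ip{v_i}{(I-T_i)v_i}\le\norm U^2-\norm{\Phi U}^2\le2\ip U{(I-\Phi)U},
$$
so \eqref{eq:union} follows from the Cauchy--Schwarz inequality. In our case, each of the at most $2\ell$ replacements contributes at most $1$ to the sum in \eqref{eq:union}. The bridge contributes at most $bK|O|\sum_j(u_{j+1}-u_j)^2\le C\beta^p/\ell\le C\ell$. All other flows fix $U$. As $\norm U^2=\ell S/2$, we get $\lambda\le C/S$.

With \eqref{eq:input}, this gives $\ip U{x^*}\ge c\,\sigma SF^p$. Finally, $U$ is orthogonal to $\mathbf 1$, so
$$
V_\infty\ge\frac{\ip U{x^*}^2}{n\norm U^2}\ge\frac{c\,\sigma^2F^{2p}}{\ell^2}\ge c\,\sigma^2\Big(\frac{F^2}\beta\Big)^p\ge c\,\sigma^2N^{-q'p}\ge c\,\sigma^2\delta^{q'} .
$$
\end{proofof}

On the same networks, Theorem~\ref{thm:main} with $K=1$ bounds the linear disagreement by $C\sigma^2\delta\log^3(2+1/\delta)$. For every $K>1$, the ratio between the disagreements with and without the gains is thus unbounded. In a closed system, by contrast, such gains reduce the guaranteed rate $\lambda_2$ by a factor of at most $K$.

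\section{Impact of the graph and graphon structure}

\subsection{Graphs with few components}

The next corollary uses a standard counting bound for small eigenvalues (see \cite{LOG} for related results), whose short proof we include.

\begin{corollary}\label{cor:connected}
Let Assumption~\ref{ass} hold. Suppose that the weights are $0$ or $1$, and that each $G_k$ has at most $\kappa$ components in expectation. Then \eqref{eq:main} holds with $\delta=\kappa/n+9\gamma^{-1/3}$.
\end{corollary}

\begin{proof}
We may assume $\gamma\ge1$, since otherwise $\delta>1$. Let $s=\lceil\gamma^{1/3}\rceil$. In each component, walk around a spanning tree and cut this walk into consecutive pieces of $s$ visits, the last one possibly shorter. There are at most $\kappa+2n/s\le\delta n$ pieces in expectation. If $f$ sums to zero on the agents of a piece, its sum of squares there is at most $s^2\sum_e(\nabla_ef)^2$, where $e$ runs over the links of the piece. Each link belongs to at most two pieces. So $\norm f^2\le2s^2f^TLf$ on a subspace whose codimension is at most the number of pieces. As $1/(\gamma\delta)<1/(2s^2)$, this proves \eqref{eq:spectral}.
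\end{proof}

For connected graphs with $n\ge\gamma^{1/3}$, the disagreement is therefore at most of order $\sigma^2\gamma^{-q_K/3}$, up to logarithms, however large $n$ is. The exponent tends to $1/3$ as $K\to1$. This limit is optimal, even for a fixed graph with memoryless couplings.

\begin{proposition}\label{prop:cycle}
Let $K>1$ and let $\gamma$ be large. Consider the cycle with $n=4\lceil\sqrt\gamma\rceil$ agents, each replaced at the times of an independent Poisson process of rate $1/\gamma$, with independent equiprobable values $\pm\sigma$. There are fixed piecewise linear couplings with slopes in $\{1/K,K\}$ for which $V_\infty\ge c\,\sigma^2\gamma^{-1/3}$, whereas $V_\infty^{\rm lin}\le C\sigma^2\gamma^{-1/2}$.
\end{proposition}

\begin{proof}
Let $u_i=\cos(2\pi i/n)$. Take $g_e=K$ if $\nabla_eu\nabla_ex<0$, and $g_e=1/K$ otherwise. These couplings are increasing, so the flow does not increase the distance between two solutions, and common replacements contract it in mean square. Hence $x^k$ converges in law, with its second moments, to an invariant law. Because the events are Poisson, this is also the stationary law in continuous time. Expectations below refer to it.

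Let $\ell=\lfloor\gamma^{1/3}\rfloor$. On an arc with agents $0,\dots,4\ell$, let $\tau=\sum_e|\nabla_ex|$ and $f_i=\sin(\pi i/(2\ell))$, with $f=0$ elsewhere. Since $f$ has zero sum, $|\ip fx|\le4\ell\tau$. The flow changes $\ip fx$ at a speed of at most $2K\tau/\ell$. After a replacement of agent $i$, the conditional mean of $|\ip fx|$ is at least $\sigma|f_i|$, and $\sum_i|f_i|\ge2\ell$. Stationarity of $\E|\ip fx|$ gives
$$
\frac{2K}\ell\E\tau\ge\frac1\gamma\big(2\sigma\ell-16\ell^2\E\tau\big),
$$
so $\E\tau\ge c\,\sigma\ell^2/\gamma$. There are at least $cn/\ell$ disjoint arcs on which $|\nabla_eu|\ge c/n$. Next, $Lu=\lambda_2u$ with $\lambda_2\le C/\gamma$, and stationarity of $\E\ip ux$ gives
$$
\Big(\frac1\gamma+\frac{K+1/K}2\lambda_2\Big)\E\ip ux=\frac{K-1/K}2\sum_e|\nabla_eu|\,\E|\nabla_ex|\ge\frac{c\,\sigma\ell}\gamma .
$$
Thus $V_\infty\ge2(\E\ip ux)^2/n^2\ge c\,\sigma^2\gamma^{-1/3}$.

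For the linear protocol, the stationary covariance $\Sigma$ solves $(I+\gamma L)\Sigma+\Sigma(I+\gamma L)=\sigma^2I+{\rm diag}(\Sigma)\preceq2\sigma^2I$. Hence $\tr\Sigma\le\sigma^2\tr(I+\gamma L)^{-1}\le C\sigma^2$, and $V_\infty^{\rm lin}\le C\sigma^2/n$.
\end{proof}

\subsection{Graphons with persistent links}

For sampled graphs, a valid $\delta$ can be obtained without computing any spectrum.

\begin{corollary}\label{cor:graphon}
Consider persistent sampling with stochastic latent variables from any graphon $W$, and let (A1), (A2) and (A4) hold. Then \eqref{eq:main} holds with
$$
\delta=9\theta+\sqrt{2\theta/\gamma},\qquad\theta:=\int_0^1\min\Big\{1,\frac1{n\,d(y)}\Big\}dy .
$$
If $\bar d:=(n_m-1)\inf_yd(y)>0$, it also holds with $\delta=(12+4/\gamma)/\bar d$.
\end{corollary}

\begin{proof}
Condition (A3) follows from Proposition~\ref{prop:A3}. Let $d_i$ be the degrees of $G_k$, and let $\rho=1/(\gamma\delta)$. On the nonisolated agents, the matrix $\hat A=[a_{ij}/\sqrt{d_id_j}]$ satisfies $\tr\hat A^2\le\sum_{d_i>0}1/d_i$. So it has at most $8\sum_i1/(1+d_i)$ eigenvalues above $1/2$. Let $f\ne0$ vanish wherever $d_i\le2\rho$, and let $(\sqrt{d_i}f_i)_i$ be orthogonal to the corresponding eigenvectors. Then $f^TLf\ge\frac12\sum_id_if_i^2>\rho\norm f^2$. Consequently,
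\begin{equation}\label{eq:count}
\#\{l:\lambda_l(k)\le\rho\}\le\#\{i:d_i\le2\rho\}+8\sum_i\frac1{1+d_i}\le(2\rho+9)\sum_i\frac1{1+d_i}.
\end{equation}
Given $y_i$, the degree $d_i$ is binomial with parameters $|\mathcal V_k|-1$ and $d(y_i)$. The conditional mean of $1/(1+d_i)$ is therefore at most $\min\{1,1/(|\mathcal V_k|d(y_i))\}$. The expectation of the right-hand side of \eqref{eq:count} is at most $(2\rho+9)n\theta$, which is at most $\delta n$ for the first choice of $\delta$.

For the second choice, $2\rho\le\bar d/2$, and Chebyshev's inequality gives $\Pr[d_i\le2\rho]\le4/\bar d$. The middle expression in \eqref{eq:count} then has expectation at most $12n/\bar d\le\delta n$.
\end{proof}

For example, fix $\gamma$ and $K$, keep $n/n_m$ bounded, and let $W=\epsilon_nW_0$, where $W_0$ has an almost everywhere positive degree function. If $n\epsilon_n\to\infty$, however slowly, then $\theta\to0$, and the disagreement vanishes uniformly over all admissible gains. This includes graphs that are disconnected with high probability, for which a bound based on $\lambda_2$ remains of order $\sigma^2$.

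\section{Conclusions and future work}

Under Assumption~\ref{ass}, the fraction of slow modes controls the disagreement of every sector-bounded protocol, whatever the number of agents. Gains in $[1/K,K]$ lower the worst-case exponent from $1$ to exactly $2K/(1+K^2)$. The analysis applies to links that persist, and it needs neither connectivity nor a regular graphon.

Several questions remain. We have not shown that the exponent $q_K$ is attained on fixed graphs or by memoryless couplings, nor that the logarithmic factor is needed. The best exponent in Theorem~\ref{thm:compare} lies between $q_K/3$ and $q_K$. Finally, networks in which the degree of an agent grows with its age do not satisfy (A3), and it would be useful to know how far this condition can be relaxed.

\end{document}
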